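# The Price of Election Sway: Tight Bounds for Random Opinions in Friedkin-Johnsen Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Voters talk before they vote, so whoever changes how they listen may change who wins. Ristache, Spaeh and Tsourakakis asked whether a race standing at 50.1% to 49.9% can be reversed under Friedkin-Johnsen (FJ) dynamics by altering the resistance of a few voters, called stooges. They proved worst-case hardness and found in experiments that few stooges often suffice. How many stooges can the most robust network withstand?

We answer this question exactly for binary innate opinions placed uniformly at random, over all strongly connected weighted networks with resistances in $(0,1)$. If the innate margin is $m$ among $n$ voters, the best choice of $k>m$ stooges fails with probability at most $\exp(-2k(k-m)/(n+2))$. The largest failure probability over all networks is given by the Ahlswede–Khachatrian theorem. For an innate split of 50.1% to 49.9%, a set of $0.002n+1200$ stooges suffices with probability 99% on every such network. We extend the bound, with a weaker tail, to a class of positively correlated opinions. For independent opinions with known distributions we give two algorithms, with the margin measured by the total asymmetry of those distributions. For every fixed success probability, the first runs in polynomial time and exceeds the margin by $O(\sqrt n)$ stooges, which is the optimal order. The second is a greedy algorithm for bounded unimodal densities of moderate asymmetry. It takes $O(n^3)$ operations and exceeds the margin by $\tilde O(\sqrt n)$.

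## 1 Introduction

An election count is the last step of a long exchange of opinions. A manipulator who cannot touch a ballot may still interfere with that exchange, making some people more stubborn and others more impressionable. One might hope that a well-designed social network would absorb such interference. Peer influence can turn a slim advantage in private conviction into a landslide at the polls, and a landslide looks hard to reverse.

Ristache, Spaeh and Tsourakakis [RST25] formalized this threat in the FJ model. Party $X$ leads party $Y$ by 50.1% to 49.9%. A supporter of $Y$ may turn $k$ voters into *stooges* by changing their resistance to persuasion, and wants to move the median equilibrium opinion to the side of $Y$. They showed that maximizing the median is inapproximable, solved the flipping problem on rooted directed trees, and proposed three heuristics. In their experiments, small sets of stooges often changed the winner. This leaves open whether the fragility belongs to the networks they tested or to the model itself.

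> **Problem 1 (Informal statement: the most robust network).** Over all networks whose opinions follow the FJ model, how many stooges can it take to reverse a typical close election, and can they be found efficiently?

Our contributions are the following. They hold for every strongly connected weighted network, directed or not, with resistances in $(0,1)$.

- We determine the exact robustness of the most robust network when binary innate opinions are placed uniformly at random, for every electorate size, margin and budget (Theorem 1). The key fact is that the sets of $X$-supporters that withstand $k$ stooges form a $(k+1)$-intersecting family once $k$ exceeds the margin.
- For positively associated binary opinions that lean toward $X$, we show that the expected innate margin plus a few standard deviations suffices with any fixed confidence (Theorem 2).
- For independent opinions with known distributions and no atom at the voting threshold, we find $\Delta+5\sqrt{n\ln(2/\eta)}$ stooges that win with probability $1-\eta$ (Theorem 3). Here $\Delta$ is the total asymmetry of the distributions. The running time is polynomial for fixed $\eta$. For i.i.d. binary opinions, $\Delta$ is at most the expected lead in the final vote, which is what a poll reports (Corollary 1).
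- For independent opinions with bounded unimodal densities, each of asymmetry at most $1/2$, we give an $O(n^3)$-time greedy algorithm that uses $\Delta+\tilde O(\sqrt{n/\eta})$ stooges (Theorem 4). If the densities are symmetric about the threshold, it learns the opinions of only $\tilde O(\sqrt{n/\eta})$ voters.

To our knowledge, these are the first guarantees on the number of stooges needed to flip the median that hold on all such networks.

## 2 Related work

**The Friedkin-Johnsen model.** Let $V=[n]$, and let $W$ be a row-stochastic influence matrix. Node $u$ has an innate opinion $s_u$ and a resistance $\alpha_u$. With $A=\mathrm{Diag}(\alpha)$, the generalized FJ dynamics [FJ90, ACK+22] are $x(t+1)=As+(I-A)Wx(t)$. If $W$ is irreducible and $\alpha\ne0$, they converge to
$$x^\star=P(\alpha)s,\qquad P(\alpha)=(I-(I-A)W)^{-1}A .$$
We use the absorbing random walk interpretation [GTT13]. A walk at $v$ is absorbed with probability $\alpha_v$ and otherwise takes a step according to $W$. Then $P(\alpha)_{uv}$ is the probability that the walk from $u$ is absorbed at $v$.

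**Interventions in the Friedkin-Johnsen model.** Gionis, Terzi and Tsaparas [GTT13] maximize the sum of opinions by fixing some expressed opinions. Abebe et al. [ACK+22] introduced interventions on resistances, and Chan and Lee [CL21] proved hardness for $\ell_1$ budgets. Tu, Neumann and Gionis [TNG23] study adversaries who increase discord with limited information. The closest work is [RST25], whose problem we adopt. Biondi et al. [BBPC26] recently studied flipping the median by adding edges, again obtaining hardness and heuristics.

**Collective coin flipping.** Bar-Joseph and Ben-Or [BB98] and Aspnes [Asp98] showed that a computationally unbounded adversary who hides $\tilde O(\sqrt n)$ independent inputs can force *some* outcome of a coin-flipping game. The device of hiding the coordinates on which two inputs differ comes from [BB98]. Once stooges are seen to hide inputs, their argument already gives the existence of $O(\sqrt n)$ winning stooges for symmetric independent opinions and a fixed success probability. It does not give the exact bound or an algorithm. See [Hei20] for the related fact that majority is the balanced rule most stable against altered ballots.

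Etesami, Mahloujifar and Mahmoody [EMM20] give efficient attacks that *overwrite* $O(\sqrt n)$ inputs. Our manipulator cannot overwrite an innate opinion. Theorem 3 uses Marton's sequential coupling [Mar86], implemented by sampling in the spirit of [EMM20, BEMN25]. The new step is to couple an algorithm's own failures with their mirror images.

## 3 Proposed methods

A *network* is a pair $(W,\alpha)$ on $n\ge2$ nodes with $W$ irreducible and $\alpha\in(0,1)^n$. This includes the classic FJ model on any connected graph. We rescale opinions to $[-1,1]$, so that the voting threshold is $0$ and positive opinions favor $Y$. For even $n$, the median is the average of the two middle entries. Running times count arithmetic operations on real numbers.

> **Problem 2 (Flipping the median [RST25]).** Given a network and innate opinions $s$, find $\alpha'\in[0,1]^n\setminus\{0\}$ with $\mathrm{Median}(P(\alpha')s)>0$ that minimizes $\|\alpha'-\alpha\|_0$.

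We write $\mathrm{cost}(s)$ for the optimum, which may be infinite. For a set $S$ of $X$-supporters, let $s^S$ be $-1$ on $S$ and $+1$ elsewhere, and put $\mathrm{cost}(S)=\mathrm{cost}(s^S)$.

Some assumption on the opinions is necessary. Join cliques of sizes $a$ and $a-1$ by one edge, let all resistances be $1/2$, and let $S$ be the larger clique. With at most $a/2$ stooges, each step of a walk in $S$ leads to absorption in $S$ with constant probability and leaves $S$ with probability at most $1/a$. For large $a$, all of $S$ therefore still votes for $X$. The margin is one, yet the cost exceeds $n/4$.

### 3.1 Muting and mirror images

To *mute* a set $H\subsetneq V$ is to set its resistances to zero. Let $P^H$ be the resulting matrix. A muted voter still votes and passes on what it hears, but its innate opinion no longer matters.

**Lemma 1.** *Let $H\subsetneq V$.*

*(a) $P^H_{uv}=0$ for $v\in H$, and $P^H_{uv}>0$ for $v\notin H$.*

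*(b) If $v\notin H$ and $H'=H\cup\{v\}\neq V$, then $P^{H'}_{uw}=P^H_{uw}+P^H_{uv}P^{H'}_{vw}$ for all $w\neq v$.*

*(c) If $s$ has no zero entry and $\mathrm{Median}(P^Hs)\ge0$, then at most one further stooge makes the median positive.*

*Proof.* The walk reaches every node with positive probability, because $W$ is irreducible and all resistances are below one. This gives (a). For (b), a walk that would have been absorbed at $v$ now continues like a fresh walk from $v$.

For (c), suppose $x=P^Hs$ has median zero, and let $v$ maximize $s_v$ outside $H$. Then $s_v>0$, and $s$ is not constant outside $H$. By (a), $x_v<s_v$. Setting the resistance of $v$ to one raises each $x_u$ by $s_v-x_v$ times the probability that the walk from $u$ reaches $v$. All opinions increase strictly, so the median does too. ∎

**Lemma 2 (Mirror lemma).** *If $S\cap S'\ne V$, then*
$$\min\{\mathrm{cost}(S),\mathrm{cost}(S')\}\le|S\cap S'|+1 .$$
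*The term $+1$ can be dropped if $S\cup S'\ne V$.*

*Proof.* Mute $H=S\cap S'$. Outside $H$ we have $s^S\ge-s^{S'}$, so $P^Hs^S\ge-P^Hs^{S'}$. The median is monotone and odd, so
$$\mathrm{Median}(P^Hs^S)+\mathrm{Median}(P^Hs^{S'})\ge0 .$$
One of the two medians is nonnegative, and Lemma 1(c) applies. If some node lies outside $S\cup S'$, Lemma 1(a) gives $P^Hs^S>-P^Hs^{S'}$ in every coordinate. Then one of the medians is already positive. ∎

### 3.2 The most robust network

Fix the number $a$ of $X$-supporters, with $n/2<a<n$, and let $m=2a-n$ be the innate margin. For a uniformly random $a$-subset $S$ of $V$, define
$$\mathrm{Rob}(n,a,k)=\max_{(W,\alpha)}\ \Pr[\mathrm{cost}(S)>k].$$
Our first main result determines this quantity.

**Theorem 1.** *$\mathrm{Rob}(n,a,k)$ equals $1$ for $k\le m$ and $0$ for $k\ge a$. For integers $m<k<a$ and $t=k+1$,*
$$\mathrm{Rob}(n,a,k)=\max_{0\le r\le (n-t)/2}\Pr\big[\,|S\cap[t+2r]|\ge t+r\,\big]\ \le\ \exp\Big(-\frac{2t(t-m)}{n+2}\Big).$$
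*The maximum is attained by an undirected weighted network with loops.*

The proof is in Appendix A. For $m=0.002n$ and $k=m+1200$, the bound is at most $e^{-4.8}<0.01$. The complete graph with loops and resistances $1/2$ always withstands $m$ stooges. No choice of topology, weights and resistances withstands 1,200 more with probability 1%, however large the electorate.

### 3.3 Correlated opinions

Neighbors often hold similar innate opinions, and the mirror lemma covers this case too. A random set $S$ is *positively associated* if any two increasing events are nonnegatively correlated. It *leans toward $X$* if it stochastically dominates $V\setminus S$. Both properties hold when voters support $X$ independently with probabilities $p_v\ge1/2$. By [FKG71], they also hold for ferromagnetic Ising models on any graph and at any temperature, when every external field is zero or favors $X$.

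**Theorem 2.** *Let $S$ be positively associated and lean toward $X$, and let $M=2|S|-n$. On every network, for every integer $k$ with $\mathbb EM<k\le n$,*
$$\Pr[\mathrm{cost}(S)>k]\le\frac{\mathrm{Var}\,M}{\mathrm{Var}\,M+(k-\mathbb EM)^2}.$$

*Proof.* The event $\mathcal U=\{\mathrm{cost}(S)>k\}$ is increasing, since every $P(\alpha')$ is nonnegative. Suppose it has probability $q>0$. Let $\nu$ be the law of $S$, let $\nu_{\mathcal U}$ be its law given $\mathcal U$, and let a bar denote the law of the complement. Association gives $\nu_{\mathcal U}\succeq\nu$. Complementation reverses the stochastic order, so
$$\nu_{\mathcal U}\succeq\nu\succeq\bar\nu\succeq\overline{\nu_{\mathcal U}} .$$
Stochastic domination can be realized by a monotone coupling [Str65]. Hence there are $S,S'$, each with law $\nu_{\mathcal U}$, such that $S\cup S'=V$. Then $|S\cap S'|=|S|+|S'|-n$ has expectation $\mathbb E[M\mid\mathcal U]$. Lemma 2 forces $|S\cap S'|\ge k$, so $\mathbb E[M\mid\mathcal U]\ge k$. Therefore
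$$q(k-\mathbb EM)\le\mathrm{Cov}(M,1_{\mathcal U})\le\sqrt{q(1-q)\,\mathrm{Var}\,M},$$
which rearranges to the claim. ∎

### 3.4 Finding the stooges

The preceding theorems do not say which voters to recruit. We now let the opinions $s_v\in[-1,1]$ be independent, with distributions known to the manipulator. Define the *asymmetry*
$$\delta_v=d_{\mathrm{TV}}(s_v,-s_v),\qquad \Delta=\sum_v\delta_v .$$
For binary opinions with $p_v\ge1/2$, $\Delta$ is the expected innate margin.

**Thinning.** Both algorithms start by muting the asymmetric part of the electorate. Let $f_v$ be the density of $s_v$ with respect to a measure symmetric about zero. Independently put each $v$ into a set $D$ with probability $\max\{0,1-f_v(-s_v)/f_v(s_v)\}$. The events $v\in D$ are independent and have probabilities $\delta_v$. Given $D$, the opinions outside $D$ are independent with the even densities
$$\min\{f_v(y),f_v(-y)\}/(1-\delta_v). \tag{1}$$

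After thinning, the signs $\xi$ of the $d=n-|D|$ remaining opinions are uniform, even given their absolute values. Let $\xi^H$ be $\xi$ with the coordinates in $H$ set to zero. For fixed $D$ and fixed absolute values, $g(\xi^H)=\mathrm{Median}(P^{D\cup H}s)$, with $g(0)=0$, is an odd function on $\{-1,0,1\}^d$. Oddness is the only property we need.

**Lemma 3.** *Let $g:\{-1,0,1\}^d\to\mathbb R$ be odd and let $0<\beta\le1/2$. Given a uniform $\xi\in\{\pm1\}^d$, Algorithm 1 with $r=\lceil8\ln(1/\beta)\rceil$ returns, with probability at least $1-\beta$, a set $H$ with*
$$g(\xi^H)\ge0\qquad\text{and}\qquad|H|\le k_0:=2\sqrt{2d\ln(1/\beta)}.$$
*It uses $(d/\beta)^{O(\log(1/\beta))}$ operations and evaluations of $g$.*

Suppose that all attempts so far have failed on $\xi$. We sample an imaginary electorate $\xi'$ from the same distribution of failures, so that $\xi'$ is nearly $-\xi$ and the pair is exchangeable. Muting the coordinates where they agree succeeds for one of the two. By exchangeability, it succeeds for the real one at least half of the time.

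> **Algorithm 1: Mirror$(r,\xi)$**
>
> 1. If $r=0$, fail. Otherwise run Mirror$(r-1,\xi)$, and return its output if it succeeds.
> 2. For $i=1,\dots,d$:
>    - Set $\hat\pi\gets$ Estimate$(r-1,\xi_{<i})$ and $\hat\pi'\gets$ Estimate$(r-1,\xi'_{<i})$.
>    - Draw $U_i$ uniformly from $[0,\hat\pi]$ if $\xi_i=1$, and from $[\hat\pi,1]$ otherwise.
>    - Set $\xi'_i\gets1$ if $1-U_i<\hat\pi'$, and $\xi'_i\gets-1$ otherwise.
> 3. Let $H=\{i:\xi_i=\xi'_i\}$. Return $H$ if $|H|\le k_0$ and $g(\xi^H)\ge0$. Otherwise fail.
>
> **Estimate$(r,w)$.** Run Mirror$(r,\cdot)$ on $N=\lceil576d^2/\beta\rceil$ independent uniform completions of the prefix $w$. Among the failed runs, return the fraction in which the coordinate following $w$ is $1$. Return $1/2$ if no run fails.

All calls use fresh randomness. We prove Lemma 3 in Appendix B.

**Theorem 3.** *Let the innate opinions be independent, with known distributions and no atom at $0$. Let $0<\eta<1$ and suppose $k=\Delta+5\sqrt{n\ln(2/\eta)}\le n$. On every network, a randomized algorithm that is given $s$ flips the median with at most $k$ stooges, with probability at least $1-\eta$. It runs in time $(n/\eta)^{O(\log(2/\eta))}$.*

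*Proof.* By Hoeffding's inequality, $|D|\le\Delta+\sqrt{n\ln(2/\eta)/2}$ with probability at least $1-\eta/2$. Apply Lemma 3 with $\beta=\eta/2$. When both steps succeed,
$$|D\cup H|\le\Delta+3.6\sqrt{n\ln(2/\eta)}\le k-1<n .$$
Lemma 1(c) supplies the last stooge. ∎

Both terms in $k$ are necessary. Let voters support $X$ independently with a fixed probability $p\in[1/2,1)$. The complete graph of Appendix A withstands $M$ stooges whenever the innate margin $M$ is positive. Since $M$ has mean $\Delta$ and variance $4p(1-p)n$, the central limit theorem shows that $\Delta+\Omega(\sqrt{n\ln(1/\eta)})$ stooges are needed for fixed $\eta\le1/4$ and large $n$.

Polls measure votes rather than innate opinions. For i.i.d. binary opinions, the guarantee holds in those terms as well.

**Corollary 1.** *Let the innate opinions be i.i.d. and binary. If the expected lead of $X$ in the final vote, $\ell=-\sum_u\mathbb E\,\mathrm{sign}(x^\star_u)$, is nonnegative, then $\Delta\le\ell$. Hence Theorem 3 holds with $\ell$ in place of $\Delta$.*

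*Proof.* Let $p=\Pr[s_v=-1]$, and first suppose $p\ge1/2$. If $h(p)$ is the probability of an increasing event of i.i.d. bits with bias $p$, then $p(1-p)h'\ge h(1-h)$ [MS56]. So $h(1/2)=1/2$ implies $h(p)\ge p$. Consequently every monotone odd $\phi:\{\pm1\}^n\to\{\pm1\}$ satisfies $-\mathbb E\phi(s)\ge2p-1$.

Fix $u$. Let $\phi_v$ equal $\mathrm{sign}(x_u^\star)$ when $x^\star_u\ne0$, and $s_v$ otherwise. Each $\phi_v$ is monotone and odd, and $\sum_vP(\alpha)_{uv}\phi_v=\mathrm{sign}(x^\star_u)$. Summing over $u$ gives $\ell\ge n(2p-1)=\Delta$. For $p<1/2$, the same argument with the parties exchanged gives $\ell<0$. ∎

### 3.5 Greedy surveying

The exponent in the running time of Theorem 3 grows with the confidence, and the algorithm reads every opinion. For continuous opinions, the linearity of the dynamics lets us do better.

The next algorithm asks one voter at a time for its opinion. It keeps that voter as a *backer* if the answer is favorable, and mutes it otherwise. For each voter $u$, the quantity $b_u$ is the weight that $u$ places on backers, and $\sigma_u$ bounds the standard deviation contributed by voters not yet asked. Let $K$ bound the opinion densities, let $c>0$ be a small absolute constant, and set
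$$L=\ln(4n/\eta),\qquad \tau=\frac1{200K},\qquad\lambda=\frac{c\sqrt\eta}{K^3\sqrt{nL}} .$$

> **Algorithm 2: Greedy Survey**
>
> 1. Set $H\gets D$, $B\gets\emptyset$ and $R\gets V\setminus D$.
> 2. While $R\ne\emptyset$:
>    - With $P=P^H$, compute $b_u=\sum_{v\in B}P_{uv}$ and $\sigma_u=(\sum_{v\in R}P_{uv}^2)^{1/2}$ for all $u$.
>    - Compute $\rho=\sum_u\frac{b_u}{b_u+\sigma_u}$, and $I_v=\sum_u\frac{P_{uv}}{b_u+\sigma_u}$ for all $v\in R$.
>    - Let $v\in R$ maximize $I_v$. If $I_v\le\lambda\rho$, leave the loop.
>    - Query $s_v$. Move $v$ from $R$ to $B$ if $s_v\ge\tau$, and to $H$ otherwise.
> 3. Mute $H$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let the innate opinions be independent, with known unimodal densities on $[-1,1]$ bounded by $K$, and with $\delta_v\le1/2$ for all $v$. Let $0<\eta<1$ and suppose*
$$k=\Delta+CK^3\sqrt{n/\eta}\,\ln^5(4n/\eta)<n .$$
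*On every network, with probability at least $1-\eta$, Algorithm 2 makes at most $k$ queries, mutes at most $k$ voters, and gives $Y$ a strict majority. It uses $O(n^3)$ operations. If all densities are even, then $D=\emptyset$ and it reads only the opinions that it queries.*

We defer the proof to Appendix C. The main difficulty is that muting a voter redirects its influence, so a query can create new influential voters and undo earlier progress. We control this with a potential function.

## 4 Conclusion

We determined how many stooges the most robust FJ network withstands when binary innate opinions are placed at random. We also gave algorithms that are nearly optimal on the worst network for independent opinions, under the assumptions of Theorems 3 and 4. In these settings, redesigning the network adds little protection beyond the innate margin. Our results do not cover electorates split into opposed communities, where the two-clique example shows that the answer differs.

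Two questions remain. For binary opinions, can the guarantee of Theorem 3 be met in time polynomial in both $n$ and $1/\eta$? For a given network with random opinions, can one approximate its own optimal number of stooges, which may be far below our universal bound?

## References

[ACK+22] R. Abebe, T.-H. H. Chan, J. Kleinberg, Z. Liang, D. Parkes, M. Sozio, C. Tsourakakis. Opinion dynamics with varying susceptibility to persuasion via non-convex local search. *ACM TKDD* 16, 2022.

[AK97] R. Ahlswede, L. Khachatrian. The complete intersection theorem for systems of finite sets. *European J. Combin.* 18, 1997.

[Asp98] J. Aspnes. Lower bounds for distributed coin-flipping and randomized consensus. *J. ACM* 45, 1998.

[BB98] Z. Bar-Joseph, M. Ben-Or. A tight lower bound for randomized synchronous consensus. *PODC*, 1998.

[BBPC26] E. Biondi, C. Boldrini, A. Passarella, M. Conti. Rewiring the majority: Structural median opinion control in the Friedkin–Johnsen model. arXiv:2610.21933, 2026.

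[BEMN25] S. Beigi, O. Etesami, M. Mahmoody, A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. *ISAAC*, 2025.

[CL21] T.-H. H. Chan, C. S. Lee. On the hardness of opinion dynamics optimization with $L_1$-budget on varying susceptibility to persuasion. *COCOON*, 2021.

[EMM20] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*, 2020.

[FJ90] N. Friedkin, E. Johnsen. Social influence and opinions. *J. Math. Sociology* 15, 1990.

[FKG71] C. Fortuin, P. Kasteleyn, J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22, 1971.

[GTT13] A. Gionis, E. Terzi, P. Tsaparas. Opinion maximization in social networks. *SDM*, 2013.

[Hei20] S. Heilman. Designing stable elections: A survey. arXiv:2006.05460, 2020.

[Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.

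[MS56] E. Moore, C. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.* 262, 1956.

[RST25] D. Ristache, F. Spaeh, C. Tsourakakis. Countering election sway: Strategic algorithms in Friedkin-Johnsen dynamics. arXiv:2502.01874, 2025.

[RV15] M. Rudelson, R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.

[Ser74] R. Serfling. Probability inequalities for the sum in sampling without replacement. *Ann. Statist.* 2, 1974.

[Str65] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[TNG23] S. Tu, S. Neumann, A. Gionis. Adversaries with limited information in the Friedkin–Johnsen model. *KDD*, 2023.

[Win38] A. Wintner. *Asymptotic Distributions and Infinite Convolutions*. Edwards Brothers, 1938.

## A Proof of Theorem 1

A family is *$t$-intersecting* if any two of its members share at least $t$ elements. For $0\le r\le(n-t)/2$, let $\mathcal F_r$ consist of the $a$-sets with at least $t+r$ elements in $[t+2r]$. The complete intersection theorem [AK97] states that, for $1\le t\le a\le n$ and $n>2a-t$, the largest $t$-intersecting family of $a$-subsets of $[n]$ has size $\max_r|\mathcal F_r|$.

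**Upper bound.** If $k\ge a$, muting $S$ wins. Let $m<k<a$, and suppose that $a$-sets $S,S'$ both have cost above $k$ while $|S\cap S'|\le k$. If $S\cup S'\ne V$, this contradicts the second part of Lemma 2. If $S\cup S'=V$, then $|S\cap S'|=m\le k-1$, which contradicts the first part. So the $a$-sets of cost above $k$ form a $t$-intersecting family. Since $t>m=2a-n$, there are at most $\max_r|\mathcal F_r|$ of them.

**Matching networks.** For a positive probability vector $w$, let $W_{uv}=w_v$. This is the undirected complete graph with loops and edge weights $w_uw_v$. For any $\alpha'\ne0$, the equilibrium is
$$x_u^\star=\alpha'_us_u+(1-\alpha'_u)z,\qquad z=\frac{\sum_vw_v\alpha'_vs_v}{\sum_vw_v\alpha'_v}.$$
If $z\le0$, all $a>n/2$ members of $S$ have $x^\star_u\le0$, so the median is not positive.

For $k\le m$, take $w$ uniform and all resistances $1/2$. Initially $\sum_v\alpha_vs_v=-m/2$, and each stooge changes this sum by at most $1/2$. Thus $z\le0$ for every $S$.

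For $m<k<a$, fix $r$ and put $J=[t+2r]$ and $\epsilon=1/(2n+1)$. Let $w_v$ be proportional to $1$ on $J$ and to $\epsilon$ elsewhere, and let all resistances be $1-\epsilon$. If $S\in\mathcal F_r$, then $J$ contains at most $r$ supporters of $Y$, and at least $r+1$ supporters of $X$ who are not stooges. Up to normalization, the numerator of $z$ is at most
$$r+\epsilon n-(1-\epsilon)(r+1)<0 .$$
So every member of $\mathcal F_r$ has cost above $k$.

**The tail estimate.** Let $j=t+2r$. We have $S\in\mathcal F_r$ exactly when $-\sum_{v\le j}s^S_v\ge t$. This is impossible for $j=n$, so assume $\theta=j/n<1$. The sum must then exceed its mean $m\theta$ by $y=(1-\theta)t+\theta(t-m)$, and
$$y^2\ge4\theta(1-\theta)\,t(t-m).$$
For $j$ draws without replacement from $n$ values in $[-1,1]$, Serfling's inequality [Ser74] bounds the probability of such a deviation by $\exp(-ny^2/(2j(n-j+1)))$. Applying it to the complementary sample replaces $j$ by $n-j$. Finally,
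$$\min\{j(n-j+1),(n-j)(j+1)\}\le j(n-j)(1+2/n)=\theta(1-\theta)\,n(n+2).$$
The better of the two bounds is therefore at most $\exp(-2t(t-m)/(n+2))$. ∎

## B Proof of Lemma 3

Let $\beta_r$ be the failure probability of Mirror$(r,\cdot)$ on a uniform input. It is nonincreasing in $r$. We show that $\beta_r\ge\beta$ implies $\beta_{r+1}\le\frac78\beta_r$. This proves the lemma, since each call makes at most $2dN+1$ calls to the level below.

Let $\nu$ be the law of a uniform input conditioned on a failure of Mirror$(r,\cdot)$. This is the law of $\xi$ when Mirror$(r+1,\xi)$ reaches step 2. For a prefix $w$ of length $i-1$, put $\pi(w)=\Pr_\nu[\xi_i=1\mid\xi_{<i}=w]$.

**The ideal process.** Draw independent uniform $U_1,\dots,U_d\in[0,1]$. Set $\xi_i=1$ if and only if $U_i<\pi(\xi_{<i})$, and $\xi'_i=1$ if and only if $1-U_i<\pi(\xi'_{<i})$. Both vectors have law $\nu$. Replacing every $U_i$ by $1-U_i$ swaps them, so the pair is exchangeable. Given the past, $\xi_i=\xi_i'$ has probability
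$$|\pi(\xi_{<i})+\pi(\xi'_{<i})-1|\le|\pi(\xi_{<i})-\tfrac12|+|\pi(\xi'_{<i})-\tfrac12| .$$
The density of $\nu$ with respect to the uniform law is at most $1/\beta$, so its relative entropy is at most $\ln(1/\beta)$. The chain rule and Pinsker's inequality give
$$2\sum_i\mathbb E(\pi(\xi_{<i})-\tfrac12)^2\le\ln(1/\beta).$$
By Cauchy–Schwarz, the agreement set $H$ satisfies $\mathbb E|H|\le\sqrt{2d\ln(1/\beta)}=k_0/2$. Hence $|H|\le k_0$ with probability at least $1/2$.

We have $(\xi')^H=-\xi^H$ and $g$ is odd, so at least one of $g(\xi^H)$ and $g((\xi')^H)$ is nonnegative. By exchangeability, the test in step 3 passes with probability at least $1/4$.

**The estimates.** Let $q(w)$ be the failure probability of Mirror$(r,\cdot)$ on a uniform completion of $w$. In Estimate$(r,w)$, the number $J$ of failed runs is binomial with parameters $N$ and $q(w)$. Given $J$, the output $\hat\pi(w)$ is the mean of $J$ independent Bernoulli$(\pi(w))$ variables, or $1/2$ if $J=0$. Using $\mathbb E[1/(J+1)]\le1/(Nq(w))$, we get
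$$\mathbb E|\hat\pi(w)-\pi(w)|\le\mathbb E(J+1)^{-1/2}\le(Nq(w))^{-1/2}.$$
Under $\nu$, a prefix has density $q(w)/\beta_r$ with respect to the uniform law. So $\mathbb E_\nu\,q(w)^{-1/2}=\mathbb E_{\mathrm{unif}}\sqrt{q(w)}/\beta_r\le\beta^{-1/2}$, and
$$e:=\sum_i\mathbb E_{\xi\sim\nu}|\hat\pi(\xi_{<i})-\pi(\xi_{<i})|\le\frac d{\sqrt{N\beta}}\le\frac1{24}.$$

**The actual process.** Define an intermediate process by replacing each $\pi$ in the ideal process with a fresh estimate. Couple the two by using the same $U_i$. A union bound over the first disagreement, evaluated along the ideal process, shows that they differ with probability at most $2e$.

In the intermediate process, we may equivalently first draw $\xi_i=1$ with probability $\hat\pi$, and then draw $U_i$ as in Algorithm 1. The actual process differs only in that, given the past and the current estimates, $\xi_i=1$ has probability $\pi(\xi_{<i})$. A union bound along the actual process couples these two except with probability $e$.

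Thus step 3 succeeds with probability at least $1/4-3e\ge1/8$. ∎

## C Proof of Theorem 4

Below, $C$ denotes absolute constants that do not depend on $c$, except in the final count of queries. Note that $K\ge1/2$, and take $c$ small enough that $\lambda\le1/2$.

By Hoeffding's inequality, $|D|\le\Delta+\sqrt{nL}$ except with probability $\eta/4$. Fix such a $D$. The densities (1) are even and bounded by $2K$. They are unimodal, because a minimum of quasi-concave functions is quasi-concave. Given the answers to all queries so far, the opinions in $R$ are independent with these densities. In particular, each query produces a backer with conditional probability at least $0.49$.

We consider only the first $O(L^4/\lambda)$ queries. Since $k<n$, the set $R$ stays nonempty during these queries, and so $\sigma_u>0$ by Lemma 1(a).

### C.1 The stopping rule is correct

**Lemma 4.** *Let $s$ have independent coordinates in $[-1,1]$ with densities at most $2K$. For nonnegative unit vectors $a,a'$ and all $y,y'\in\mathbb R$,*
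$$\mathrm{Cov}\big(\mathrm{sign}(y+\langle a,s\rangle),\ \mathrm{sign}(y'+\langle a',s\rangle)\big)\le CK^2\langle a,a'\rangle .$$

*Proof.* We may assume $\langle a,a'\rangle<1/4$. Let $\tilde s$ be an independent copy of $s$. In the second function, replace the coordinates of $s$ by those of $\tilde s$ one at a time. This writes the covariance as a sum over $v$. The $v$-th term is the expected conditional covariance of $\mathrm{sign}(Z+a_vs_v)$ and $\mathrm{sign}(Z'+a'_vs_v)$ given
$$Z=y+\sum_{i\ne v}a_is_i,\qquad Z'=y'+\sum_{i<v}a'_i\tilde s_i+\sum_{i>v}a'_is_i .$$
This term is at most $\Pr[\,|Z|\le a_v,\ |Z'|\le a'_v\,]$, because outside that event one of the signs is constant.

By [RV15], a $j$-dimensional orthogonal projection of a vector with independent coordinates of density at most $2K$ has density at most $(CK)^j$. Suppose $a_v,a'_v\le1/2$. The coefficient vectors of $Z$ and $Z'$ then have Gram determinant at least $(3/4)^2-(1/4)^2=1/2$. So $(Z,Z')$ has density at most $CK^2$, and the term is at most $CK^2a_va'_v$.

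If $a_v>1/2$, then $a'_v<1/2$, so $Z'$ has density at most $CK$. The term is then at most $CKa_v'\le CK^2a_va'_v$. The case $a'_v>1/2$ is symmetric. Summing over $v$ proves the lemma. ∎

Condition on a state in which the algorithm stops. Then $0<I_v\le\lambda\rho$ for all $v\in R$. Put $Z_u=\sum_{v\in R}P_{uv}s_v$, so that $x^\star_u\ge\tau b_u+Z_u$.

Call $u$ *safe* if $\tau b_u\ge\sigma_u\sqrt{2L}$. By Hoeffding's inequality, all safe voters have positive opinions except with probability $ne^{-L}=\eta/4$. Define
$$F=\#\{\text{safe voters}\}+\sum_{u\text{ unsafe}}\mathrm{sign}(\tau b_u+Z_u).$$
It remains to show that $F>0$ except with probability $\eta/4$.

A sum of independent symmetric unimodal variables is symmetric and unimodal [Win38]. Hence $y\mapsto\Pr[|Z_u|<y]$ is concave on $[0,\infty)$. By Chebyshev's inequality, it is at least $3/4$ at $y=2\sigma_u$. Therefore
$$\mathbb E\,\mathrm{sign}(\tau b_u+Z_u)=\Pr[|Z_u|<\tau b_u]\ge\frac34\min\Big\{1,\frac{\tau b_u}{2\sigma_u}\Big\}\ge\frac{3\tau}8\cdot\frac{b_u}{b_u+\sigma_u},$$
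and $\mathbb EF\ge3\tau\rho/8$.

An unsafe voter has $b_u+\sigma_u\le CK\sqrt L\,\sigma_u$. Lemma 4 gives
$$\mathrm{Var}\,F\le CK^2\sum_{v\in R}\Big(\sum_{u\text{ unsafe}}\frac{P_{uv}}{\sigma_u}\Big)^2\le CK^4L\sum_{v\in R}I_v^2\le CK^4Ln\lambda^2\rho^2 .$$
Thus $\Pr[F\le0]\le CK^6Ln\lambda^2=Cc^2\eta$, which is at most $\eta/4$ for small $c$.

### C.2 The algorithm stops early

Let $\kappa=1/(416L)$, and define
$$\Phi(b,\sigma)=\frac b{b+\kappa\sigma}\,h(b),\qquad h(b)=L+\ln(1+nb),\qquad\Psi=\sum_u\Phi(b_u,\sigma_u).$$
The function $\Phi$ is nondecreasing in $b$ and nonincreasing in $\sigma$. Since $L\le h\le2L$ on $[0,1]$,
$$0\le\Psi\le\min\{2nL,\ 832L^2\rho\}. \tag{2}$$

**One voter.** Suppose $v$ is queried. Fix $u$, and write $b=b_u$, $\sigma=\sigma_u$ and $p=P_{uv}\le\sigma$. If $v$ becomes a backer, then $b$ grows by $p$ and $\sigma$ decreases. If $v$ is muted, Lemma 1(b) shows that $b$ does not decrease. By the same lemma and the triangle inequality, $\sigma$ becomes at most $\sqrt{\sigma^2-p^2}+p$. Write this last quantity as $\sigma+e$, where $0\le e\le\min\{p,(\sqrt2-1)\sigma\}$.

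So the term of $u$ gains at least $g_u=\Phi(b+p,\sigma)-\Phi(b,\sigma)$ in the first case, and loses at most $\ell_u=\Phi(b,\sigma)-\Phi(b,\sigma+e)$ in the second. We claim that
$$g_u\ge\frac p{450(b+\sigma)},\qquad \ell_u\le\min\{g_u/2,\ 0.3\,\Phi(b,\sigma)\}. \tag{3}$$
With $z=b+\kappa\sigma$ and $h=h(b)$, we have
$$\ell_u=\frac{hb\kappa e}{z(z+\kappa e)}\le\Phi(b,\sigma)\frac e{\sigma+e}\le0.3\,\Phi(b,\sigma).$$
For the other two inequalities in (3), we distinguish two cases.

*Case $b\le\sigma/25$.* Here $z\le0.08\sigma$. The increase in the first factor of $\Phi$ gives
$$g_u\ge\frac{h\kappa\sigma p}{z(z+p)}\ge\frac{p}{416\cdot1.08\,z}\ge\frac p{450(b+\sigma)} .$$
Moreover, $e(z+p)\le0.08\sigma p+0.42\sigma p=\sigma p/2$. Hence $\ell_u\le h\kappa e/z\le g_u/2$.

*Case $b>\sigma/25$.* Here $b/z\ge1/2$ and $p\le25b$. Row $u$ of $P$ sums to one, so $1\le b+\sqrt n\,\sigma\le26nb$. The increase in $h$ gives
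$$g_u\ge\frac12\cdot\frac p{1/n+b+p}\ge\frac p{104b}.$$
Also $\ell_u\le2L\kappa p/b=p/(208b)\le g_u/2$. This proves (3).

**All voters.** Put $y=\sum_ug_u/(1+\Psi)$ and $x=\sum_u\ell_u/(1+\Psi)$. By (3), $x\le\min\{y/2,0.3\}$. On $[0,0.3]$ we have $-\ln(1-x)\le0.8\ln(1+2x)$: the inequality holds at both endpoints, the left side is convex, and the right side is concave. Hence the conditional expected increase of $\ln(1+\Psi)$ in one query is at least
$$0.49\ln(1+y)+0.51\ln(1-x)\ge0.08\ln(1+y).$$

The algorithm did not stop, so $I_v>\lambda\rho$. If $\rho<1$, then $\sum_{w\in R}I_w\ge\sum_u\sigma_u/(b_u+\sigma_u)=n-\rho>n-1$, and so $I_v\ge1/2\ge\lambda$. In both cases $I_v\ge\lambda\max\{1,\rho\}$. By (2) and (3),
$$y\ge\frac{I_v}{450(1+\Psi)}\ge\frac{\lambda}{450\cdot833L^2}.$$
Each query therefore raises $\ln(1+\Psi)$ by at least $\gamma=\lambda/(CL^2)$ in expectation.

By (2), $\ln(1+\Psi)$ stays in $[0,2L]$. From any state, the number of further queries, capped at $Q=\lceil4L/\gamma\rceil$, thus has expectation at most $2L/\gamma$. It reaches $Q$ with probability at most $1/2$. Repeating this argument $\lceil2L\rceil$ times shows that, except with probability $\eta/4$, the algorithm stops within
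$$\lceil2L\rceil Q=O(L^4/\lambda)=O\big(K^3\sqrt{n/\eta}\,L^{4.5}\big)$$
queries. Each query adds at most one stooge to $D$. The four failure probabilities sum to $\eta$.

### C.3 Running time

Computing $P^D$ takes $O(n^3)$ operations. Lemma 1(b) with $u=v$ gives $P^{H\cup\{v\}}_{vw}=P^H_{vw}/(1-P^H_{vv})$ for $w\ne v$, so muting one more voter is a rank-one update. Each of the at most $n$ iterations takes $O(n^2)$ operations. ∎
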